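# Predicting the subtour elimination constraints generated from optimal integer solutions is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple exact method for the *traveling salesman problem* (*TSP*) solves an integer program, adds the *subtour elimination constraints* of all cycles in its optimal solution, and repeats. Pferschy and Staněk accelerate this scheme by guessing in advance which constraints it will generate.

We prove unconditional worst-case limits on such guesses, for the version that takes subtours from optimal solutions only. It is EXPTIME-complete to decide whether a given subtour of size 3 is ever generated, and also whether adding its constraint in advance saves iterations. Moreover, there is a constant $c>0$ with the following property. Every deterministic predictor running in time $2^{cn}$ times a polynomial has instances with $n$ vertices on which it misjudges at least $cn$ subtours of size 3 and finds none of the generated ones. Every equally fast deterministic rule for adding such a constraint has instances on which its decision multiplies the number of iterations by at least $2^{cn}$.

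The instances are point sets in the plane, with coordinates in binary and rounded Euclidean distances. Every iteration has a unique optimum, and the predictor may be given an optimal tour.

## 1 Introduction

Consider a complete graph on a set $V$ of $n$ vertices with distances $d_e$. The integer linear program (ILP) of Dantzig, Fulkerson and Johnson [4] for the TSP is

$$\min\sum_e d_ex_e\quad\text{s.t.}\quad\sum_{e\ni v}x_e=2\quad(v\in V),\qquad x_e\in\{0,1\},\tag{1}$$

$$\sum_{e\subseteq S}x_e\le |S|-1\qquad(\emptyset\ne S\subsetneq V).\tag{2}$$

The solutions of (1) are called *2-matchings*. They partition $V$ into cycles, which we identify with their vertex sets. A 2-matching violates the subtour elimination constraint (2) for $S$ exactly if $S$ is a union of its cycles.

Pferschy and Staněk [18] start from (1) and add constraints (2) that are violated by integer solutions. Their principal aim is to compute beforehand a family $S_1$ of subtours that is close to the family $S_2$ in the final model. They try subtours of size 3 and several kinds of clustering, and they measure the success of clustering by

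$$p_{used}=\frac{|S_1\cap S_2|}{|S_1|},\qquad p_{cov}=\frac{|S_1\cap S_2|}{|S_2|}.$$

Their best method reaches about 0.3 on average for both quantities.

We ask what a better method could guarantee. Throughout, subtours are taken from ILP optima only, and instances are point sets in the plane with rounded distances. Call a set of three vertices a *triple*. For some constant $c>0$ we show the following.

- It is EXPTIME-complete to decide whether a given triple belongs to $S_2$. The same holds for deciding whether adding its constraint in advance reduces the number of iterations (Theorem 8).
- For every deterministic method that computes $S_1$ in time $2^{cn}$ times a polynomial, there are instances on which $S_1\cap S_2$ contains no triple, although $S_1\cup S_2$ contains at least $cn$ triples (Theorem 9).
- Every deterministic rule that decides within this time whether to add a given triple sometimes needs at least $2^{cn}$ times as many iterations as the opposite decision (Theorem 10).

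No complexity assumption is used. The whole run can be simulated in time $2^{O(n\log n)}$ times a polynomial, so the exponent in the time bounds is optimal up to a logarithmic factor.

Section 2 fixes the setting, discusses earlier work and reduces the geometry to planar graphs. In Section 3 we make the algorithm carry out a greedy process described by a circuit. In Section 4 this process simulates a Turing machine. The theorems follow in Section 5.

## 2 General approach

An *instance* $I$ is a set of $n$ points of $\mathbb Z^2$, written in binary. Distances are Euclidean distances rounded to the nearest integer, and $|I|$ denotes the encoding length. We study Algorithm 1 of [18], with an optional initial family of constraints.

> **Algorithm 1.** Start with (1) and the constraints (2) of an initial family, which is empty unless stated otherwise.
>
> 1. Compute an optimal solution of the current model.
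> 2. If it is a tour, stop.
> 3. Otherwise add (2) for each of its cycles and go to step 1.

An execution of step 1 is an *iteration*. Ties are broken lexicographically, but none will occur on our instances. We write $S_2(I)$ for the family generated in step 3 and $N(I)$ for the number of iterations. If the initial family consists of one triple $\Delta$, the number of iterations is $N(I,\Delta)$.

The variant *BasicIntegerTSP*, which is used for the measurements in [18], also collects subtours from suboptimal solutions reported by the solver. It agrees with Algorithm 1 if only the optimum is reported. We make no claim about other solvers.

Exponential lower bounds on the *number* of constraints are known. Mesh instances that need exponentially many are mentioned in [18], and Kaibel and Weltge [12] prove that every integer formulation of the TSP in the edge variables has exponential size. Vercesi and Buchanan [19] study how many constraints a given instance needs, and solve the model in polynomial time when their number is constant. Akçay, Delorme and Pferschy [1] use machine learning to predict which constraints from a pool will be required by a branch-and-cut version of the method. A long run does not by itself make such predictions difficult, and we know of no earlier lower bound for them.

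The closest results concern pivoting methods. Disser and Skutella [5] showed that the simplex method implicitly solves NP-hard problems. Fearnley and Savani [7] proved it PSPACE-complete to decide whether Dantzig's rule ever brings a given variable into the basis. Goldberg, Papadimitriou and Savani [9] obtained PSPACE-completeness for the Lemke–Howson algorithm. These methods work in polynomial space, so their hardness rests on P ≠ PSPACE. Algorithm 1 keeps all its constraints, and we use them as a memory of exponential size. This leads to EXPTIME, which differs from P [10].

Several ingredients are classical. Greedy selection can simulate computations [3], and succinct descriptions raise the complexity of a problem exponentially [17]. Our clause gadgets are relatives of the exclusive-or gadget of Garey, Johnson and Tarjan [8], and a closed curve through the variables of a planar formula appears in Lichtenstein [13]. Theorems 9 and 10 use diagonalization as in [10]. The main new step is Lemma 6, which turns the vertex sets of subtours into memory addresses with only a linear number of points.

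### 2.1 Representation of weighted planar graphs by points

We use the circle packing theorem of Koebe, Andreev and Thurston in the following form.

**Theorem 1** (Mohar [15, 16]; for the radii see also [6, Corollary 2.10]). *The vertices of a simple plane triangulation with $n$ vertices can be represented by closed discs with disjoint interiors such that two discs touch exactly if their vertices are adjacent. The centres give a straight-line drawing with the prescribed outer face, and the radii lie in $[\rho,1]$ for some $\rho=2^{-\mathrm{poly}(n)}$. Centres and radii can be computed to any number of bits in deterministic time polynomial in $n$ and that number.*

The discs will serve as control zones in the sense of Jünger and Pulleyblank [11]. We then perturb them to create weights. The linear independence of tangency conditions that permits this is studied in [2]; we prove the quantitative special case that we need.

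**Lemma 2.** *Let $G=(V,E)$ be a simple connected planar graph of maximum degree at most 4 that is not 4-regular. Let $\omega$ be nonnegative integer edge weights, given in binary. In polynomial time one can construct an instance on $V$ with the following property. If $F\subseteq E$ and $F'$ are 2-matchings, and either $F'\not\subseteq E$ or $\omega(F')>\omega(F)$, then $d(F')>d(F)$.*

*Proof.* Extend $G$ to a maximal planar graph and subdivide each new edge. Put a vertex into every face and join it to the boundary of that face. Finally surround the graph by a new outer triangle and triangulate the region in between. Then $G$ is an induced subgraph on inner vertices of a triangulation. Let $p_v$ and $r_v$ be the centres and radii given by Theorem 1.

(1) *Non-edges have slack.* Let $u,v\in V$ be nonadjacent. The segment $p_up_v$ leaves the union of the triangles at $u$ in a point $q=(1-\lambda)p_a+\lambda p_b$, where $uab$ is a face. This point lies in the disc of $a$ or of $b$, so $|q-p_v|\ge r_v$. The discs of $u,a,b$ touch pairwise, which gives

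$$|q-p_u|^2=r_u^2+2r_u\big((1-\lambda)r_a+\lambda r_b\big)+\big((1-\lambda)r_a-\lambda r_b\big)^2\ge(r_u+\rho/2)^2 .$$

Thus the *slack* $|p_u-p_v|-r_u-r_v$ is at least $\rho/2$. On edges it is zero.

(2) *A direction of perturbation.* Let $e_{uv}$ be the unit vector from $p_u$ to $p_v$. We solve

$$\langle e_{uv},\dot p_v-\dot p_u\rangle-\dot r_u-\dot r_v=\omega_{uv}\qquad(uv\in E)\tag{3}$$

for $\dot p_v\in\mathbb R^2$ and $\dot r_v\in\mathbb R$. Treat the vertices in order of decreasing graph distance from a vertex of degree at most 3. Each vertex $v$ then has at most three earlier neighbours $u$. Each of them gives an equation for $(\dot p_v,\dot r_v)$ with coefficient row $(e_{uv},-1)$. If there are fewer than three, add such rows for other neighbours in the triangulation, with right-hand side zero.

The discs of two neighbours $u,u'$ do not overlap. By the law of cosines,

$$|e_{uv}-e_{u'v}|^2\ge\frac{4r_ur_{u'}}{(r_v+r_u)(r_v+r_{u'})}\ge\rho^2 .$$

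The absolute determinant of the three rows is therefore twice the area of a triangle with circumradius 1 and sides at least $\rho$. It is at least $\rho^3/2$. Successive substitution solves (3) with entries bounded by $2^{\mathrm{poly}}$, and polynomially many bits of this solution can be computed in polynomial time.

(3) *Rounding.* Put $p'_v=p_v+\varepsilon\dot p_v$ and $r'_v=r_v+\varepsilon\dot r_v$. The slack of an edge becomes $\varepsilon\omega_{uv}$, up to an error of $\varepsilon^22^{\mathrm{poly}}$. Choose $\varepsilon=2^{-\mathrm{poly}}$ so that this error is at most $\varepsilon/(10n)$ and every non-edge has slack at least $\varepsilon(\omega(E)+1)$.

Scale by $100n/\varepsilon$ and replace each coordinate by an integer within distance 1. Together with the rounding of distances, this changes each scaled distance by less than 4. Let $\pi_v=100nr'_v/\varepsilon$. Then $d_{uv}-\pi_u-\pi_v$ is within 14 of $100n\,\omega_{uv}$ on edges, and at least $100n(\omega(E)+1)-4$ on non-edges. Every 2-matching has $n$ edges and receives the same total from the terms $\pi_v$. Hence $d(F')-d(F)\ge100n-28n>0$. ∎

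## 3 Generation of subtours from a circuit

### 3.1 Programs

**Definition 3** (program). A *program* is a Boolean circuit of AND and NOT gates, drawn in the plane, together with $k\ge1$ *probes*. Wires may branch, cross, or end freely. The probes are simple arcs that start at a common point $z$, are otherwise disjoint, and meet the drawing only by crossing wires.

The input is a number $x\in\{0,\dots,2^m-1\}$, where $m\ge1$. The *address* $a_j(x)$ is the list of values on the wires crossed by probe $j$. The outputs specify

- whether $x$ is *admissible*,
- which of the *flags* $1,\dots,h$ it raises, and
- its *mode*, coded by two bits $(o,\nu)$: *plain* $(1,1)$, *idle* $(1,0)$ or *kill* $(0,1)$.

The pair $(0,0)$ never occurs. Input 0 must be plain and raise no flag. The *size* $s$ is the total number of inputs, outputs, gates, branchings, probes and crossings.

**Definition 4** (greedy list). An input $x'$ *blocks* an input $x$ if at least one of the following holds:

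- (B1) $a_j(x')=a_j(x)$ for some $j$;
- (B2) $x'$ and $x$ raise a common flag;
- (B3) $x'$ has mode kill and $x$ is not plain.

For a set $P$ of flags, the *greedy list* $L(P)$ is built by scanning the inputs in increasing order. An input is appended if it is admissible, raises no flag in $P$, and is not blocked by an input already on the list.

We now turn a program into a weighted planar graph on which Algorithm 1 builds this list.

### 3.2 Clauses and curves

Regard $z$ as a further input bit. Add gates that compute the output "$z=1$ or $x$ is admissible", and lead wires from $o$ and $\nu$ to a new node $c^*$. The probes do not separate the plane. So the boundedly many new wires can avoid crossing them, at the price of $O(s)$ crossings with other wires.

Replace each crossing of two wires by a planar crossover circuit of constant size [14]. Insert two NOT gates directly before each branching, output and free wire end.

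A *clause* is an equation stating that exactly one of its literals is 1. Within a small disc, replace each gate $v=\neg u$ by the clause $u+v=1$, and each gate $w=u\wedge v$ by

$$q+q_1+u=1,\qquad q+q_2+v=1,\qquad q+q_1+q_2+w=1$$

with new variables $q,q_1,q_2$. For each $(u,v)$ this system has exactly one binary solution, and it has $w=u\wedge v$. To draw it, put $q$ in the middle, $q_1$ between the first and third clause, and $q_2$ between the second and third. Finally, add a clause with one literal that forces the new output to be 1.

We obtain a plane incidence graph $J$ of size $O(s)$ in which all literals are positive. The node $c^*$ is drawn like a clause but imposes no equation. The solutions correspond bijectively to the pairs $(z,x)$ with $z=1$ or $x$ admissible. Each edge crossed by a probe starts at a variable that carries the value of the corresponding wire.

Next we draw a tree that has every variable as a leaf. Choose a point in each face of the overlay of $J$ and the probes. Connect these points by a spanning tree of the dual graph that crosses no probe. Then join each variable to the point of an incident face. This tree crosses $J$ only $O(s)$ times.

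Let $\Gamma_0$ be the boundary of a thin neighbourhood of the tree, tapered so that it passes through every variable. For $j\ge1$, let $\Gamma_j$ be the boundary of a thin neighbourhood of probe $j$, tapered so that it passes through $z$. These closed curves bound discs that are disjoint except for $z$.

Suppose that an edge of $J$ from a variable $v_0$ to a node $c$ crosses the curves at $v_1,\dots,v_t$, in this order. Make these points new variables, and place the clause

$$v_{i-1}+\bar v_i=1\tag{4}$$

between $v_{i-1}$ and $v_i$. In $c$, replace $v_0$ by $v_t$. The clauses (4) force $v_0=\dots=v_t$, so the solutions are unchanged. The two edges to $c^*$ cross only $\Gamma_0$, and we call their last variables $o$ and $\nu$ again.

### 3.3 Rings and subtours of size 3

Draw a small circle around every variable and erase everything inside it. The points where the circle meets the curves are *joints*. There are $2k+2$ joints at $z$ and two at every other variable. The arcs between consecutive joints are *routes*.

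Label the routes around each circle alternately 0 and 1, so that edges of positive literals leave through 1-routes and edges of negative literals through 0-routes. At a variable of the original graph $J$, including $z$, the 0-routes are those inside the discs. At a new variable, the two edges leave on opposite sides of the curve, so the labelling exists there too.

Stretch each route in a thin finger along every edge that leaves through it, until the route passes through the clause at the other end. Then erase the incidence edges. The result is a plane multigraph whose vertices are the joints, the clauses and $c^*$. Its edges are called *links*. Some angles between consecutive links are *permitted*:

- At a joint, the two angles between the curve link and a route link are permitted.
- At a clause and at $c^*$, the angles inside the fingers are permitted.

For each flag, take one joint of its variable and *mark* the angle between the curve link and the 1-route.

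Replace every vertex by a cycle, called its *ring*. The ring has one *port* for each link, in the same cyclic order. Consecutive ports are joined by a *stretch*, which depends on their angle:

| Angle | Stretch |
|---|---|
| permitted, not marked | a single edge |
| not permitted | a path with two inner vertices |
| marked for flag $i$ | a path with three inner vertices, and a chord between the first and third |

The three inner vertices in the last case form the triple $\Delta_i$. Every ring has at least four vertices.

**Lemma 5.** *Consider a 2-matching and a ring.*

1. *If no link at the ring is used, then the ring is a cycle of the 2-matching.*
2. *If exactly two links are used, then they form a permitted angle. They are joined by a path through the whole ring, except that $\Delta_i$ forms a separate cycle if this angle is marked for flag $i$.*

*Every permitted angle can be used in exactly one such way.*

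*Proof.* Both edges at a vertex of degree 2 must be used. Hence a stretch is either traversed from port to port or is not used at either port. The second case is impossible if the angle is not permitted. For a marked angle it leaves the triangle on $\Delta_i$.

A port whose link is unused has both its stretches traversed. A port whose link is used has exactly one. So in the first case all stretches are traversed. In the second case exactly one is not, and it joins the two ports with used links. ∎

### 3.4 Reservoirs of subtours

The modes need one further gadget. A *reservoir* is a hexagon $g_1\dots g_6$ with three paths drawn inside it:

- a path $A$ from $g_6$ to $g_1$ with two inner vertices;
- a path $B_0$ from $g_2$ to $g_3$ with $3m+1$ inner vertices;
- a path $B_1$ from $g_5$ to $g_4$ with $3m+1$ inner vertices.

For $i=1,\dots,m$, a further vertex $f_i$ lies between $B_0$ and $B_1$. It is joined to the inner vertices number $3i-1$ and $3i$ of both paths.

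The vertices of degree 2 force every 2-matching to traverse $A$, $B_0$ and $B_1$, with exactly one of $B_0,B_1$ making a detour through each $f_i$. These detours are a free choice $y\in\{0,1\}^m$. Each $g_i$ needs exactly one further edge.

Place one reservoir on each of the two links by which the 1-route of $o$ meets $c^*$. The second is a mirror image of the first, and its vertices carry primes. The outer parts of the route end at $g_1$ and $g_1'$, and the links to $c^*$ start at $g_6$ and $g_6'$. Add the links $g_2g_2'$ and $g_5g_5'$ across the finger. The links leave the hexagon in the cyclic order $g_1,g_2,g_5,g_6$, so the graph remains plane.

Suppose that a 2-matching uses no link at a reservoir and avoids the edge $g_6g_1$. Then it uses $g_1g_2$, $g_3g_4$ and $g_5g_6$, and the reservoir is one cycle. If it uses exactly two links, the other four hexagon vertices must be matched by hexagon edges. We need the following three cases.

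| Link at $g_1$ | Link at $g_6$ | Further edges used | Result |
|---|---|---|---|
| used | unused | link at $g_2$; $g_3g_4$, $g_5g_6$ | one path from $g_1$ to $g_2$ through everything |
| used | used | $g_2g_3$, $g_4g_5$ | the path $A$; $B_0$ and $B_1$ close up to two cycles |
| unused | unused | links at $g_2,g_5$; $g_3g_4$, $g_6g_1$ | $A$ closes up; one path through $B_0$ and $B_1$ |

Let $U$ be the set of all vertices of the two reservoirs outside $A$ and $A'$.

This completes the graph $G$. It is simple and planar, has maximum degree 4 and vertices of degree 2, and has between $m$ and $O(s)$ vertices. Its vertex set is partitioned into rings and reservoirs, which we call *blocks*.

The weights are as follows. Every link has weight $2^{m+3}$. If an input bit has place value $2^i$ in the number $x+2^mz$, then one link on one of its 1-routes receives the additional weight $3\cdot2^i$. The edges $g_6g_1$ and $g_6'g_1'$ have weight 1, and all other edges have weight 0.

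Before applying Lemma 2, multiply all weights by $2^{|E(G)|}$ and add $2^{i-1}$ to the $i$-th edge. This removes all ties between 2-matchings of $G$ and preserves strict comparisons. The weights quoted below are those before this step.

### 3.5 The run of the algorithm

**Lemma 6.** *From a program of size $s$ one can construct, in polynomial time, an instance with between $m$ and $O(s)$ points, an optimal tour, and disjoint triples $\Delta_1,\dots,\Delta_h$. For every set $P$ of flags, Algorithm 1 with initial family $\{\Delta_i:i\in P\}$ behaves as follows.*

1. *It takes $|L(P)|+2$ iterations, each with a unique optimum.*
2. *The triples it generates are exactly the $\Delta_i$ whose flag is raised by a member of $L(P)$.*

*Proof.* Call a 2-matching of $G$ *regular* if it uses exactly two links at every block.

(1) *The regular 2-matchings.* By Lemma 5, the two links of a finger are used together at every clause and at $c^*$. The union of the two reservoirs and the ring of $c^*$ is left by four links. Two of them belong to the finger of $\nu$, and a 2-matching crosses every cut an even number of times. So the links at $g_1$ and $g_1'$ are also used together. Thus every route is used completely or not at all, if we disregard the part of the route of $o$ between $g_1$ and $g_1'$.

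Each joint uses its curve link and one route. Hence each variable uses exactly its routes of one label, and we take this label as its value. Each clause is visited by exactly one route, so the values solve the clauses. In particular $(o,\nu)\ne(0,0)$.

The link at $g_1$ is used exactly if $o=1$. By Lemma 5 at $c^*$, the link at $g_6$ is used exactly if $\nu=0$. The same holds in the second reservoir. So the three rows of the table in Section 3.4 correspond to the modes plain, idle and kill.

Conversely, every solution and every choice of detours gives a regular 2-matching. The regular 2-matchings are therefore indexed as $F(z,x,y,y')$, where $z=1$ or $x$ is admissible, and $y,y'\in\{0,1\}^m$.

For $z=0$ the cycles are:

- a cycle $C_j$ following $\Gamma_j$, for each $j=0,\dots,k$;
- the triple $\Delta_i$ for each flag $i$ raised by $x$;
- in mode idle, four cycles that partition $U$, two determined by $y$ and two by $y'$;
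- in mode kill, the cycles $A$, $A'$ and $U$.

Only the $\Delta_i$ have size 3. For $z=1$, the 1-routes at $z$ join the $k+1$ curves cyclically into one. Input 0 is plain and raises no flag, so each $F(1,0,y,y')$ is a tour. Hence $G$ is connected and Lemma 2 applies. Since this tour is always feasible, every iteration returns the lightest feasible 2-matching of $G$, and this optimum is unique.

(2) *The first iteration.* There are 2-matchings of weight 0, and their cycles are exactly the blocks. Every block has at least four vertices, so they satisfy the initial constraints. The first iteration therefore adds the constraints of all blocks.

From then on, every feasible 2-matching uses at least two links at each block. Let $\beta$ be the number of blocks. A regular 2-matching uses $\beta$ links and has weight

$$\beta\,2^{m+3}+3(x+2^mz)+\theta,\qquad\theta\in\{0,2\}.$$

This is less than $(\beta+1)2^{m+3}$, and every other feasible 2-matching uses at least $\beta+1$ links. So each later iteration returns a feasible regular 2-matching with the least possible value of $x+2^mz$.

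(3) *The constraints of the cycles $C_j$.* Let $F$ and $\tilde F$ be regular with $z=0$ and inputs $x$ and $\tilde x$. We claim that $F$ violates the constraint of some cycle $C_j$ of $\tilde F$, $0\le j\le k$, exactly if $x$ and $\tilde x$ share an address.

For $j\ge1$, the vertex set of $C_j$ is determined by the values of the variables on $\Gamma_j$, and hence by the address $a_j$. This proves one direction.

For the other, let $S$ be one of the cycles $C_0,\dots,C_k$ of $\tilde F$, and suppose that $S$ is a union of cycles of $F$. Call a curve *covered* if the ports of its joints lie in $S$. In both 2-matchings, the cycle following a curve lies inside $S$ if the curve is covered, and outside $S$ otherwise. Choose $j\ge1$ such that exactly one of $\Gamma_0,\Gamma_j$ is covered.

Consider an edge of $J$ crossed by probe $j$, with its variables $v_0,\dots,v_t$. The first lies on $\Gamma_0$, and a later one lies on $\Gamma_j$. So for some $i$, exactly one of $v_{i-1},v_i$ lies on a covered curve. The ring of their clause (4) belongs to the cycle at $v_{i-1}$ if their common value is 1, and to the cycle at $v_i$ if it is 0. Whether this ring lies in $S$ therefore determines the value, in the same way for $F$ and $\tilde F$. Hence $a_j(x)=a_j(\tilde x)$.

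(4) *The remaining constraints.* Again let $F$ be regular with $z=0$.

The constraint of $\Delta_i$ excludes $F$ exactly if its input raises flag $i$.

The constraints of $A$, $A'$ and $U$ together exclude $F$ exactly if it is not plain. Indeed, $U$ is a union of cycles in modes idle and kill, whereas in mode plain all three sets are proper subsets of $C_0$.

The four cycles in $U$ of an idle solution exclude exactly the idle 2-matchings that repeat its $y$ or its $y'$. In the other modes, each of these four sets is a proper subset of a cycle.

(5) *Induction.* Suppose that the iterations after the first have so far returned the inputs in an initial segment of $L(P)$. By (3) and (4), an admissible input $x$ has no feasible $F(0,x,y,y')$ if it raises a flag in $P$ or is blocked by a returned input. The returned inputs block themselves by (B1).

Suppose instead that $x$ is admissible, raises no flag in $P$ and is not blocked. Then fewer than $2^m$ inputs have been returned. So there are values of $y$ and of $y'$ that no idle solution has used, and with these $F(0,x,y,y')$ is feasible.

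By (2), the next iteration returns the least such $x$, which is the next member of $L(P)$. If none is left, it returns the lightest tour $F(1,0,y,y')$, which is thus an optimal tour. This tour can be computed directly by choosing each bit of $y$ and $y'$ separately. ∎

## 4 Simulation of Turing machines

Let $M$ be a deterministic one-tape Turing machine with two halting states, *fast* and *slow*. Put $W=2^\ell$. The tape is initially blank except for a marker $\mu_0$ or $\mu_1$ in cell 1, and the head starts on a cell $w$ with $2\le w\le W-2$. Thus the input is the number $w$, which the machine can recover in time polynomial in $w$ by walking to the marker.

We say that $M$ *halts properly* if it halts in fewer than $W$ steps and never visits cell 0 or cell $W-1$.

**Lemma 7.** *Given $M$, $\ell$, $w$ and $h\le\ell$, one can construct an instance $I_a$ with disjoint triples $\Delta_1,\dots,\Delta_h$, and an instance $I_b$ with a triple $\Delta$, together with optimal tours. The construction takes time polynomial in $\ell$ and the description of $M$. Both instances have between $\ell$ and $K_M\ell$ points, where $K_M$ depends only on $M$. All runs below have unique optima.*

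*(a) Suppose that $M$, with marker $\mu_0$, halts properly on cell $r$. Then the triples in $S_2(I_a)$ are exactly the $\Delta_i$ for which the $i$-th lowest bit of $r$ is 1.*

*(b) Suppose that $M$ halts properly with both markers. Associate $N(I_b)$ with $\mu_0$ and $N(I_b,\Delta)$ with $\mu_1$. Each of these numbers is at most $2W^2$ if the associated computation ends in state fast, and at least $W^4$ if it ends in state slow.*

*Proof.* Let $Q$ be the set of possible cell contents, each a tape symbol with or without a state. Let $s_{tW+i}$ be the content of cell $i$ at time $t$, for $0\le i<W$. We let the head disappear one step after halting, so exactly one $s_p$ contains a halting state, and it has $p<W^2$.

A cell is affected by a neighbour only if that neighbour carries the head, and the two end cells never do. Hence there is a function $\phi:Q^3\to Q$, depending only on $M$, such that

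$$s_p=\phi(s_{p-W-1},s_{p-W},s_{p-W+1})\qquad(p>W).\tag{5}$$

For $p\le W$, the content $s_p$ is blank unless $p\in\{1,w\}$.

(1) *The inputs.* The *types* are the *windows* $\sigma=(\sigma_{-1},\sigma_0,\sigma_1)\in Q^3$, followed by the *values* $q\in Q$, followed by one further type $\iota$. Number them in this order, from 0, using $b$ bits. An input is a pair $(p,\tau)$ with $0\le p<W^4$, coded as $2^bp+\tau$. The admissible inputs are

- $(p,s_p)$ for $p\le W$;
- $(p,\tau)$ for $W<p<W^2$ and every window or value $\tau$;
- $(p,\iota)$ for $p\ge W^2$.

Type $\iota$ has mode idle. Values containing the state fast have mode kill. All other inputs are plain.

(2) *The addresses.* A *rule* has the form $(\tau,\delta,\tau')$ with types $\tau\ne\tau'$. We use the rules

$$(\sigma,0,q)\ \text{ if }\phi(\sigma)\ne q,\qquad\qquad(q,W-i,\sigma)\ \text{ if }\sigma_i\ne q,\ i\in\{-1,0,1\}.$$

Each rule has its own probe. At this probe, $(p,\tau)$ has the address $(p+\delta\bmod W^4,\tau')$, and an input of any other type is its own address. Two distinct admissible inputs share this address exactly if they are $(p,\tau)$ and $(p+\delta,\tau')$. The former is the smaller input.

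(3) *The greedy list.* Ignore flags for the moment. We claim that for each $p<W^2$ the list contains $(p,s_p)$, the window appearing in (5) if $p>W$, and no other input at position $p$.

This is clear for $p\le W$. For larger $p$, the values listed at positions $p-W-1$, $p-W$ and $p-W+1$ block precisely the wrong windows at $p$. The correct window then blocks precisely the wrong values. At most one correct input with $p<W^2$ is not plain, so (B3) does not interfere. The claim follows by induction.

This part of the list has $2W^2-W-1$ members. The $W^4-W^2$ idle inputs share no address with other admissible inputs. All of them are listed if $M$ ends in state slow. By (B3), none is listed if it ends in state fast. By Lemma 6, the number of iterations is at least $W^4$ in the first case and at most $2W^2$ in the second.

(4) *The flags.* For (a), use the marker $\mu_0$. Let $(p,q)$ raise flag $i$ if $q$ contains a halting state and the $i$-th lowest bit of $p$ is 1. At most one listed input raises flags, so the list is unchanged. The listed halting value has $p\equiv r\pmod W$, and (a) follows from Lemma 6.

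For (b), make both $(1,\mu_0)$ and $(1,\mu_1)$ admissible, with $\mu_0$ ordered first, and add the rule $(\mu_0,0,\mu_1)$. There is a single flag, with triple $\Delta$, and only $(1,\mu_0)$ raises it.

If the initial family is empty, then $(1,\mu_0)$ is listed and blocks $(1,\mu_1)$. If it consists of $\Delta$, then $(1,\mu_1)$ is listed instead. At other positions the new rule blocks only wrong values. So (3) applies with the respective marker, which proves (b).

(5) *The drawing.* Let the probes hang down from $z$ side by side. The $4\ell$ bits of $p$ run horizontally across all of them. The $b$ bits of the type run below the probes and branch into the gaps between them.

Consider the probe of a rule $(\tau,\delta,\tau')$. Directly to its left, a ripple-carry adder adds $\delta$ to $p$ if the type is $\tau$. Directly to its right, a second adder undoes this. The type bits of the address are computed on the left, cross the probe and end.

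Admissibility, mode and flags are computed to the left of all probes. They depend only on the type, on single bits of $p$, and on comparisons of $p$ with $1$, $w$, $W$ and $W^2$.

Each adder or comparator is a column of $4\ell$ pieces of bounded size, with boundedly many wires between consecutive pieces. The flags need one more such column. The number of columns depends only on $M$. So the size, including all crossings, is at most a constant depending on $M$ times $\ell$. Since $m=4\ell+b$, Lemma 6 gives the stated number of points. ∎

## 5 Lower bounds for the prediction of subtours

In the following theorems, $c>0$ is a sufficiently small absolute constant. All hard instances come from Lemma 7, so the runs in question have a unique optimum in every iteration.

**Theorem 8.** *Given an instance $I$ and a triple $\Delta$, each of the following questions is EXPTIME-complete under polynomial-time many-one reductions.*

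1. *Is $\Delta\in S_2(I)$?*
2. *Is $N(I,\Delta)<N(I)$?*

*Both remain hard if an optimal tour is supplied. The second remains hard under the promise that one of the two numbers is at least $2^{cn}$ times the other.*

*Proof.* Every iteration but the last adds a new set, so there are at most $2^n$ iterations. Each can be performed by checking at most $n!$ 2-matchings against at most $2^n$ constraints. Both questions can thus be answered in time $2^{O(n\log n)}|I|^{O(1)}$.

Fix an EXPTIME-complete language $\mathcal L$. For a nonempty binary word $u$, let $w$ be the number with binary representation $1u$. A fixed machine $M$ recovers $u$ and decides whether $u\in\mathcal L$, in time $2^{\mathrm{poly}(|u|)}$ and without moving left of the marker. It halts properly if $\ell$ is a suitable polynomial in $|u|$.

For the first question, let $M$ halt on an odd cell exactly if $u\in\mathcal L$, and apply Lemma 7(a) with $h=1$.

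For the second, let $M$ end in state fast if $u\in\mathcal L$ and the marker is $\mu_1$, or if $u\notin\mathcal L$ and the marker is $\mu_0$. Otherwise let it end in state slow. By Lemma 7(b), $N(I_b,\Delta)<N(I_b)$ holds exactly if $u\in\mathcal L$. The two numbers differ by a factor of at least $W^2/2\ge2^\ell\ge2^{n/K_M}$. ∎

Call an algorithm *quick* if it is a deterministic Turing machine with running time $2^{cn}|I|^{O(1)}$. This includes every deterministic polynomial-time method. It also allows running Algorithm 1 on polynomially many clusters of $o(n/\log n)$ points.

**Theorem 9.** *Let a quick algorithm receive an instance and an optimal tour, and output a family $S_1$ of vertex sets. Then there are arbitrarily large instances $I$ on which $S_1\cap S_2(I)$ contains no triple, while $S_1\cup S_2(I)$ contains at least $cn$ triples.*

If only triples are counted, then on these instances $p_{used}$ and $p_{cov}$ are zero whenever they are defined, and at least one of them is defined.

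*Proof.* We use one fixed machine $M$, which works as follows.

1. It recovers $w$ and reads it as the code of a tuple $(M',\Pi,h,\ell)$. Here $M'$ and $\Pi$ are machines, and $h\le\ell$ are numbers in binary. The code has length linear in the length of the tuple.
2. It constructs the instance $I_a$ of Lemma 7 for $(M',\ell,w,h)$, with its triples and its optimal tour.
3. It simulates $\Pi$ on this instance and tour for at most $2^h$ steps.
4. It halts on cell $2^h+\sum_i2^{i-1}$, where $i$ ranges over the indices for which $\Pi$ did not output $\Delta_i$.

The running time of $M$ is at most $(w+\ell+2^h)^a$ for an absolute integer constant $a$. Choose $c\le1/(2(a+1)K_M)$.

Now let $\Pi$ be the given algorithm. Put $\ell=(a+1)h$, and let $w$ be the code of $(M,\Pi,h,\ell)$. Then $w$ is bounded by a polynomial in $h$, so $M$ halts properly for all large $h$. The instance that it constructs in step 2 is the one that simulates this very computation.

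This instance has $\ell\le n\le K_M\ell$ points, so $cn\le h/2$. Its encoding length is polynomial in $h$. For large $h$, the algorithm $\Pi$ therefore finishes within $2^h$ steps. By Lemma 7(a), the triples in $S_2(I_a)$ are exactly the $\Delta_i$ that are missing from $S_1$. No triple lies in both families, and each of the $h\ge cn$ triples $\Delta_i$ lies in one of them. ∎

**Theorem 10.** *Let a quick algorithm receive an instance, an optimal tour and a triple $\Delta$, and decide whether to add the constraint of $\Delta$ in advance. Then there are arbitrarily large inputs on which its decision leads to at least $2^{cn}$ times as many iterations as the opposite decision.*

*Proof.* Modify the machine of the previous proof. In step 2 it constructs $I_b$, its optimal tour and $\Delta$, and in step 3 it passes them to $\Pi$. In step 4 it halts in state slow if $\Pi$ adds the constraint and the marker is $\mu_1$, or if $\Pi$ does not add it and the marker is $\mu_0$. Otherwise it halts in state fast.

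Choose the parameters as before, decreasing $c$ if necessary. For large $h$, the machine halts properly with both markers and simulates $\Pi$ to the end. By Lemma 7(b), the decision of $\Pi$ leads to at least $W^4$ iterations, and the opposite decision to at most $2W^2$. The ratio is at least $2^\ell\ge2^{cn}$. ∎

## 6 Conclusions

The constraints collected by the pure integer approach can store an exponentially long computation, even for points in the plane. As a consequence, no deterministic method with subexponential running time can guarantee a positive success rate in predicting subtours of size 3. Nor can it always tell whether adding one of them will shorten the run or lengthen it by an exponential factor. Unless PSPACE = EXPTIME, these questions cannot be answered in polynomial space either.

These are worst-case results. They use coordinates with polynomially many bits, and they concern the algorithm that takes subtours from ILP optima only. They do not contradict the experimental gains reported in [18], but they show that a guarantee for such gains would need assumptions on the instances. It would be interesting to know whether the hardness persists for polynomially bounded coordinates, and how accurately subtours can be predicted on random Euclidean instances.
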